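# Newton-type algorithms with few Jacobians for smooth monotone equations: the best deterministic rate lies strictly between 1/N and 1/N²

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, we consider the equation $A(x)=0$, where $A$ is monotone, has a zero, and has a Lipschitz continuous Jacobian. With values of $A$ alone, reaching $\|A(x)\|\le\varepsilon$ takes at least of the order of $1/\varepsilon$ evaluations, even for affine operators. We show that very few Jacobians break this barrier for nonlinear operators. Given the Lipschitz constant and a bound on the distance to a zero, our deterministic algorithm uses, in exact arithmetic, $O(\log^2(1/\varepsilon))$ Jacobians and $O(\varepsilon^{-7/8})$ values. If a Jacobian costs $m$ values, it can be tuned to cost $O(m+m^{19/35}\varepsilon^{-2/5})$ up to logarithms. The proof rests on a holomorphic extension of averaged Jacobians of a monotone operator.

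Conversely, in high dimension every deterministic algorithm costs $\Omega(m+m^{1/5}\varepsilon^{-2/5})$, and needs $\Omega(\varepsilon^{-0.569})$ values if it uses polylogarithmically many Jacobians. So, in this regime, a nonpotential term rules out Nesterov's rate. The upper and lower bounds do not match.

## 1. Introduction and preliminary results

Let $\mathcal H$ be a real Hilbert space. Adly, Attouch and Vo [1] solve the equation
$$A(x):=\nabla f(x)+B(x)=0,\tag{1.1}$$
with $f$ convex and $B$ cocoercive, by inertial algorithms which contain Newton-type terms but compute no Jacobian. Differences of values of the operators take its place. They prove convergence, and find that the potential part $\nabla f$ and the nonpotential part $B$ play different roles.

Two quantitative questions follow. How much of the speed of Newton's method can be obtained from values of the operator? Does the answer change when the operator is not a gradient? We study them without cocoercivity, and without access to the decomposition (1.1).

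### 1.1 General presentation

We work under the following assumptions, where $x_0$ and the constants $L,R>0$ are known.

- **(A1)** $A:\mathcal H\to\mathcal H$ is monotone and Fréchet differentiable.
- **(A2)** $\|A'(x)-A'(y)\|\le L\|x-y\|$ for all $x,y$.
- **(A3)** $A$ has a zero $p$ with $\|x_0-p\|\le R$.

No bound on $\|A'\|$ is assumed. We seek $x$ with $\|A(x)\|\le\varepsilon$, and set
$$\Theta:=2+LR^2/\varepsilon .$$
We count separately the number $N$ of values $A(x)$ and the number $J$ of Jacobians $A'(x)$. Other computations are exact and free. The only linear systems that our algorithm solves directly have the matrix $A'(x)+t\,\mathrm{Id}$, with $A'(x)$ already computed.

Our main result is Theorem 4.1. Let
$$\alpha_0:=\frac{3\pi+4}{3\pi+6}=0.8703\ldots<\frac78 .$$
For every $\alpha\in(\alpha_0,1)$ and every integer $1\le K\le\Theta^{2/5}$, the problem is solved with
$$J=O(K\log^2\Theta),\qquad N=O\big(K(\Theta K^{-5/2})^{\alpha}\log^2\Theta\big).\tag{1.2}$$
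In particular, $O(\log^2N)$ Jacobians give the rate $N^{-8/7}$. Theorem 5.1 shows that, in high dimension and with polylogarithmically many Jacobians, no deterministic algorithm has the rate $N^{-1.76}$.

The mechanism is the following. Along a segment joining two approximate solutions, the skew part of the Jacobian can vary only as fast as its symmetric part allows, up to a small error. As a result, a suitable average of the Jacobians along the segment stays almost accretive when the center of the average is given *complex* values. We let this center depend on a frequency. The iteration then sees the current Jacobian at low frequencies, and an operator close to the stored Jacobian at high frequencies. This permits long steps.

### 1.2 Historical aspects: the potential case

The reuse of a Jacobian over several steps goes back to Shamanskii [18]. Doikov, Chayti and Jaggi [8] studied its global complexity in optimization, in a model where a Hessian is available every $m$ steps. This amounts to the cost $N+mJ$.

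For convex functions with Lipschitz Hessian, Zhang, Chen, Liu and Zhang [21] showed that the optimal cost for function values is $m+m^{1/7}\varepsilon^{-2/7}$, up to logarithms. Taking $m=\varepsilon^{-1/3}$, polylogarithmically many Hessians give the rate $N^{-3}$. They list minimax problems and nonlinear equations as open directions.

### 1.3 Historical aspects: the nonpotential case

With $N$ values and no Jacobian, the worst-case residual of a deterministic method on $M$-Lipschitz affine monotone operators is at least of order $MR/N$ in high dimension, see Yoon and Ryu [19]. With a Jacobian at each step, the optimal rate is $N^{-5/2}$. This was obtained in [11, 20, 22], and improves on the Newton proximal extragradient method of Monteiro and Svaiter [15]. See [2] for smoother operators.

Between these two cases, Chen, Liu and Zhang [7] obtained the cost $O(m+m^{2/3}\varepsilon^{-2/3})$. For convex–concave saddle problems, Chen, Liu, Luo and Zhang [6] obtained $O(m+m^{5/7}\varepsilon^{-4/7})$ up to logarithms. Both bounds concern gap functions, and both reduce to the rate $1/N$ when few Jacobians are used.

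The rate $1/N$ is what results from treating the error of a frozen linearization as an arbitrary Lipschitz map. It corresponds to $\alpha=1$ in (1.2). To our knowledge, no exponent $\alpha<1$ was known.

### 1.4 Link with inertial dynamics and other techniques

Our outer iteration discretizes, after a change of time scale,
$$\ddot x(t)+\frac3t\dot x(t)+A(x(t))+\frac t2\,\frac{d}{dt}A(x(t))=0 .$$
This is the dynamic of [1] with vanishing viscous damping and growing geometric damping. The iteration is an anchored proximal method in the line of Halpern [10] and Kim [12]. Its Lyapunov analysis is essentially that of [11, 22], and is included for completeness.

Stability proofs by generating functions are classical for multistep and convolution methods [13, 17]. The second difference in (3.5) is the correction used in forward-reflected methods [14]. The lower bound uses resisting oracles and zero-chains [5, 16]. The influence of the shape of the spectrum in linear problems is discussed in [4]. The new ingredients are Proposition 2.3, Theorem 3.1 and the operator of Section 5.

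### 1.5 A preliminary lemma

We measure progress with the classical dual gap function [3],
$$\Gamma_F(x):=\sup_{z\in\mathcal H}\langle F(z),x-z\rangle .$$

**Lemma 1.1.** *Let $F$ be $\mu$-strongly monotone, with $L$-Lipschitz Jacobian and zero $x^*$.*

*(i) We have $\frac\mu4\|x-x^*\|^2\le\Gamma_F(x)\le\frac1{4\mu}\|F(x)\|^2$.*

*(ii) If $\|x-x^*\|\le\eta\le\mu/(2L)$, the Newton step $x^+=x-F'(x)^{-1}F(x)$ satisfies $\|F(x^+)\|\le\mu\eta$.*

*Proof.* (i) For the first inequality take $z=(x+x^*)/2$. For the second use $\langle F(z),x-z\rangle\le\langle F(x),x-z\rangle-\mu\|x-z\|^2$.

(ii) Taylor's formula gives $\|x^+-x^*\|\le L\eta^2/(2\mu)\le\eta/4$. It then gives $\|F(x^+)\|\le\frac L2\|x^+-x\|^2\le L\eta^2\le\mu\eta$. ∎

### 1.6 Contents

Section 2 studies the Jacobian of a monotone operator along a segment. Section 3 shows how to halve the gap with one Jacobian. Section 4 gives the complete algorithm, and Section 5 the lower bounds.

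## 2. The Jacobian of a monotone operator along a segment

Let $F$ be monotone with $L$-Lipschitz Jacobian, and fix $x\in\mathcal H$. Linear operators are extended to the complexification $\mathcal H_{\mathbb C}$, whose scalar product is linear in the first argument.

Fix $h\in(0,1)$ and $\ell:=\lceil h^{-3}\rceil$. In this section $C$ denotes constants which depend only on $h$. For $k\in\mathbb Z$, set
$$t_k=kh,\qquad y_k=\frac1{1+e^{-t_k}},\qquad D_k=F'(y_kx),\qquad a_k=\langle F(y_kx),x\rangle .$$
The sequence $(a_k)$ is nondecreasing. Define
$$E_j=e^{-|t_j|}(a_{j+\ell+1}-a_j),\qquad e_j=\min\{L\|x\|,\ (L^2E_j)^{1/3}\}.$$

### 2.1 A Hardy-type inequality

**Lemma 2.1.** *Let $u_k\in\mathcal H_{\mathbb C}$ vanish unless $j<k\le j+\ell$. Then*
$$\mathcal Q:=\operatorname{Re}\sum_k\big\langle D_ku_k,\ 2\cosh(h/2)\,u_k-u_{k-1}-u_{k+1}\big\rangle\ \ge\ -Ce_j\sum_k\|u_k\|^2 .$$

*Proof.* By separating real and imaginary parts, we may assume that the $u_k$ are real and that $\sum\|u_k\|^2=1$.

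If each $D_k$ is replaced by $D=F'(0)$, then $\mathcal Q$ becomes
$$\sum_k\langle D(u_{k+1}-u_k),u_{k+1}-u_k\rangle+(2\cosh(h/2)-2)\sum_k\langle Du_k,u_k\rangle\ge0 .$$
Since $\|D_k-D\|\le L\|x\|$, we get $\mathcal Q\ge-CL\|x\|$.

For the other bound, set $\sigma_k=1/(2\cosh(t_k/2))$ and $v_k=\sigma_ku_k$. We have
$$\Delta_k:=y_{k+1}-y_k=2\sinh(h/2)\,\sigma_k\sigma_{k+1},\qquad \sigma_{k-1}^{-1}+\sigma_{k+1}^{-1}=2\cosh(h/2)\,\sigma_k^{-1}.$$
Therefore
$$p_k:=\frac{v_k-v_{k-1}}{\Delta_{k-1}}-\frac{v_{k+1}-v_k}{\Delta_k}=\frac{2\cosh(h/2)u_k-u_{k-1}-u_{k+1}}{2\sinh(h/2)\,\sigma_k}.$$
Write the monotonicity inequality between the points $y_kx+\tau v_k$ and $y_{k+1}x+\tau v_{k+1}$. Divide it by $\Delta_k$, and sum over $j\le k\le j+\ell$. As $v_j=v_{j+\ell+1}=0$, summation by parts gives
$$a_{j+\ell+1}-a_j+\tau\sum_k\langle F(y_kx+\tau v_k),p_k\rangle\ge0 .$$
Average the inequalities for $\tau$ and $-\tau$, where $\tau>0$. By Taylor's formula,
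$$a_{j+\ell+1}-a_j+\frac{\tau^2\mathcal Q}{2\sinh(h/2)}+\frac{L\tau^3}2\sum_k\|v_k\|^2\|p_k\|\ge0 .$$
The last sum is at most $Ce^{-|t_j|/2}$. Thus
$$-\mathcal Q\le C\big((a_{j+\ell+1}-a_j)\tau^{-2}+L\tau e^{-|t_j|/2}\big).$$
The infimum over $\tau>0$ is at most $C(L^2E_j)^{1/3}$. ∎

### 2.2 Averages with a complex center

On the strip $|\operatorname{Im}z|\le1$, let $W(z)=c_h(\cosh hz)^{-3/h}$, with $c_h$ such that $\int_{\mathbb R}W=1$. There $(\log W)''=-3h/\cosh^2(hz)=O(h)$. Hence, for real $t$,
$$W(t+z)=W(t)\exp\big(-\beta z+O(h|z|^2)\big),\qquad\beta=3\tanh(ht)\in[-3,3].\tag{2.1}$$
Here and in Lemma 2.2, the constants in $O(\cdot)$ are absolute. Define the holomorphic weights
$$w_k(s)=\int_{-h/2}^{h/2}W(t_k+\tau-s)\,d\tau,\qquad|\operatorname{Im}s|<1 .$$
By Cauchy's theorem, $\sum_kw_k(s)=1$. Moreover,
$$|w_k(s)|\le Ce^{-3|t_k-\operatorname{Re}s|},\qquad\text{and}\qquad w_k(s)\ge C^{-1}e^{-3|t_k-s|}\ \text{ for real }s.\tag{2.2}$$

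**Lemma 2.2.** *Let $0<\psi<1$, and let $h$ be small enough, depending only on $\psi$. If $|\operatorname{Im}s|\le\psi$, there are $g_k\in\mathbb C$ and $r_k\ge0$ such that $|g_k|^2=2W(t_k-\operatorname{Re}s)/h$ and*
$$w_k(s)=r_k+g_k\,\overline{\big(2\cosh(h/2)g_k-(1-1/\ell)(g_{k-1}+g_{k+1})\big)}.\tag{2.3}$$

*Proof.* Set $W_k=W(t_k-\operatorname{Re}s)$, and let $\beta$ be given by (2.1) at $t=t_k-\operatorname{Re}s$. Set
$$\rho_k=\sqrt{2W_k/h},\qquad P_k=(1-1/\ell)\rho_k\rho_{k+1},\qquad Q_k=\operatorname{Im}\sum_{j\le k}w_j(s).$$
By Cauchy's theorem, $Q_k$ is the imaginary part of the integral of $W$ along a vertical segment of length $|\operatorname{Im}s|$ starting from $t+h/2$. So (2.1) gives
$$|Q_k|\le\psi W_k(1+O(h)),\qquad P_k=\frac{2W_k}h(1+O(h)).$$
For small $h$ we can define $\delta_k=\arcsin(Q_k/P_k)$. Take $g_k=\rho_ke^{i\varphi_k}$ with $\varphi_{k+1}-\varphi_k=\delta_k$. The last term of (2.3) is then
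$$v_k=2\cosh(h/2)\rho_k^2-P_ke^{-i\delta_k}-P_{k-1}e^{i\delta_{k-1}} .$$
Its imaginary part is $Q_k-Q_{k-1}=\operatorname{Im}w_k(s)$. Hence $r_k:=w_k(s)-v_k$ is real.

Since $\rho_{k\pm1}=\rho_k\exp(\mp\beta h/2+O(h^3))$ and $1/\ell\le h^3$,
$$2\cosh(h/2)\rho_k^2-P_k-P_{k-1}=hW_k\Big(\frac{1-\beta^2}2+O(h)\Big).$$
Each of $P_k(1-\cos\delta_k)$ and $P_{k-1}(1-\cos\delta_{k-1})$ is at most $hW_k(\psi^2/4+O(h))$. Finally,
$$\operatorname{Re}w_k(s)=hW_k\big(\cos(\beta\operatorname{Im}s)+O(h)\big)\ge hW_k\Big(1-\frac{\beta^2}2+O(h)\Big).$$
Thus $r_k\ge hW_k\big(\frac{1-\psi^2}2+O(h)\big)$, which is nonnegative for small $h$. ∎

**Proposition 2.3.** *Let $\psi,h$ be as in Lemma 2.2. For $|\operatorname{Im}s|\le\psi$ and $u\in\mathcal H_{\mathbb C}$,*
$$\operatorname{Re}\sum_kw_k(s)\langle D_ku,u\rangle\ge-C\|u\|^2\sum_je^{-3|t_j-\operatorname{Re}s|}\,e_j .$$

*Proof.* Apply Lemma 2.1 with $u_k=g_ku$ for $j<k\le j+\ell$. Sum over $j\in\mathbb Z$ and divide by $\ell$. The series converge absolutely. Each index lies in $\ell$ windows, and each pair of consecutive indices lies in $\ell-1$ windows. So the left-hand side is $\operatorname{Re}\sum_k(w_k(s)-r_k)\langle D_ku,u\rangle$. It remains to add $\sum_kr_k\operatorname{Re}\langle D_ku,u\rangle\ge0$. ∎

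## 3. Halving the gap with one Jacobian

In Sections 3 and 4 we fix $\alpha\in(\alpha_0,1)$. Constants depend only on $\alpha$.

**Theorem 3.1.** *Let $F$ be $\mu$-strongly monotone with $L$-Lipschitz Jacobian. Let $\hat x$ and $\Gamma>0$ be given, with $\Gamma_F(\hat x)\le\Gamma$, and set*
$$\kappa=\max\{2,\ L\Gamma^{1/2}\mu^{-3/2}\}.$$
*From the single Jacobian $F'(\hat x)$ and at most $C\kappa^\alpha$ values of $F$, one can compute a point with gap at most $\Gamma/2$.*

The proof occupies this section. Replace $F$ by $F(\hat x+r\,\cdot)/(\mu r)$, where $r=\sqrt{\Gamma/\mu}$. We may then assume
$$\hat x=0,\qquad\mu=\Gamma=1,\qquad L=\kappa .$$
Since $\alpha_0=\frac23+\frac1{3(1+2/\pi)}$, we can choose $\psi\in(0,1)$ such that $\rho:=2\psi/\pi$ satisfies
$$\frac23+\frac1{3(1+\rho)}<\alpha.\tag{3.1}$$
We fix $h$ according to Lemma 2.2.

### 3.1 The averaged operator

We have $(1-y_k)/y_k^2=e^{-t_k}+e^{-2t_k}$. By (2.2), there is a constant $s_0>0$ with $\sum_kw_k(s_0)(1-y_k)/y_k^2\le1/8$. Let
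$$\Pi=\{s\in\mathbb C:\ |\operatorname{Im}s|\le\psi,\ \ -\log(4\kappa)\le\operatorname{Re}s\le s_0+1\}.$$
Choose an integer $k_*=O(\log\kappa)$, larger than $\ell+1$, such that for $s\in\Pi$,
$$\sum_{|k|\ge k_*-\ell}\big(e^{-3|t_k-\operatorname{Re}s|}+|w_k(s)|\big)\le\frac1{16\kappa}.\tag{3.2}$$
We move the far weights to the index $0$. That is, $\tilde w_0=w_0+\sum_{|k|>k_*}w_k$, while $\tilde w_k=w_k$ for $0<|k|\le k_*$ and $\tilde w_k=0$ for $|k|>k_*$. Define
$$\omega_k=\frac{\tilde w_k(s_0)}{y_k},\qquad\Omega=\sum_k\omega_k\ge1,\qquad\bar F(x)=\sum_k\omega_kF(y_kx).$$
The operator $\bar F$ is $1$-strongly monotone, its Jacobian is $\kappa$-Lipschitz, and $\bar F'(0)=F'(0)$. One value of $\bar F$ costs $O(\log\kappa)$ values of $F$.

For every $x$ and every $k\in\mathbb Z$,
$$a_k\ge-\frac1{y_k},\qquad\sum_j\omega_j\frac{1-y_j}{y_j}\le\frac14,\qquad\sum_j\frac{\omega_j}{y_j}\le\frac32.\tag{3.3}$$
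The first inequality follows from $\Gamma_F(0)\le1$. The second follows from the choice of $s_0$ and (3.2). The third follows from the second, because $y^{-2}\le1+2(1-y)y^{-2}$.

**Lemma 3.2.** *For all $x\in\mathcal H$:*

*(i) $\langle\bar F(x),x\rangle\ge\frac12\|x\|^2-3$;*

*(ii) $\Gamma_F(x/\Omega)\le\frac14+\|\bar F(x)\|\,\|x\|+\frac14\|\bar F(x)\|^2$.*

*Proof.* (i) By (3.3), $\langle\bar F(x),x\rangle=\sum\omega_ka_k\ge-3/2$ for all $x$. Apply this at $x/2$, and use $\langle\bar F(x)-\bar F(x/2),x\rangle\ge\|x\|^2/2$.

(ii) The point $\bar x=x/\Omega$ is the barycenter of the points $y_kx$ with weights $\omega_k$. For any $z$, strong monotonicity and convexity of the squared norm give
$$\begin{aligned}\Omega\langle F(z),\bar x-z\rangle&\le\sum_k\omega_k\langle F(y_kx),y_kx-z\rangle-\|\bar x-z\|^2\\&=-\sum_k\omega_k(1-y_k)a_k+\langle\bar F(x),x-\bar x\rangle+\langle\bar F(x),\bar x-z\rangle-\|\bar x-z\|^2 .\end{aligned}$$
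We conclude with (3.3), $\|x-\bar x\|\le\|x\|$ and $\Omega\ge1$. ∎

So it suffices to solve $\bar F(x)=0$ approximately. Call $x$ *admissible* if $\|x\|\le9$ and $\langle\bar F(x),x\rangle\le36$. Set
$$\mathcal D(s)=\sum_k\tilde w_k(s)D_k,\qquad\text{so that}\qquad\mathcal D(s_0)=\bar F'(x).$$

**Lemma 3.3.** *If $x$ is admissible, $s\in\Pi$ and $u\in\mathcal H_{\mathbb C}$, then*
$$\operatorname{Re}\langle\mathcal D(s)u,u\rangle\ge-C\kappa^{2/3}\|u\|^2,\qquad\|\mathcal D(s)-F'(0)\|\le C\kappa e^{\operatorname{Re}s}.\tag{3.4}$$

*Proof.* By (3.3), $\omega_ka_k\le36+3/2$. By (2.2) and the monotonicity of $(a_k)$, it follows that $a_k\le Ce^{3\max(t_k,0)}$ for all $k\le k_*$. Together with $a_j\ge-1-e^{-t_j}$, this gives
$$E_j\le Ce^{2\max(t_j,0)}\le Ce^{2|t_j-\operatorname{Re}s|}\qquad\text{for }j<k_*-\ell .$$
These indices contribute at most $C\kappa^{2/3}$ to the sum in Proposition 2.3. The others contribute at most $1$, by $e_j\le9\kappa$ and (3.2). For the same reason, $\|\mathcal D(s)-\sum_kw_k(s)D_k\|\le1$. This proves the first inequality.

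For the second, use $\sum\tilde w_k=1$ and $\|D_k-F'(0)\|\le9\kappa e^{t_k}$. By (2.2) and (3.2), the norm is at most $C\kappa e^{\operatorname{Re}s}+1$. Finally, $\kappa e^{\operatorname{Re}s}\ge1/4$ on $\Pi$. ∎

### 3.2 A linear solver with memory

Set $n=\lceil\kappa^{1/(3+3\rho)}\rceil\le\kappa$. Let $\lambda$ be the least power of $2$ with $\lambda\ge C_1\kappa^{2/3}$, where the constant $C_1\ge50^{2/3}$ is fixed in the next proof.

**Lemma 3.4.** *Let $x$ be admissible, $t\ge\lambda$ and $b\in\mathcal H$. From $F'(0)$ and $O(n\log^2\kappa)$ values of $F$, one can compute $v$ with*
$$\|(\bar F'(x)+t\,\mathrm{Id})v-b\|\le\|b\|/4 .$$

*Proof.* We may assume $b\neq0$.

**The generating function.** On the disc $|\zeta|\le1+\frac1{2n}$, the number $1+n(1-\zeta)$ has real part at least $1/2$ and modulus at most $4n$. Therefore
$$s(\zeta):=s_0-\rho\log\big(1+n(1-\zeta)\big)\in\Pi .$$
Let $E=\mathcal D(s(0))-F'(0)$. By (3.4), $\|E\|\le\Lambda:=C_2\kappa n^{-\rho}$ for a constant $C_2$. Note that $\Lambda/n\le C_2\kappa^{2/3}$. Define
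$$M(\zeta)=\mathcal D(s(\zeta))+\big(t+2\Lambda(1-\zeta)\big)\mathrm{Id}-(1-\zeta)^2E.\tag{3.5}$$
Then
$$M(1)=\bar F'(x)+t\,\mathrm{Id},\qquad M(0)=F'(0)+(t+2\Lambda)\mathrm{Id}.$$
We want to invert the first operator, and we know the second.

**Estimates.** On the disc, $|1-\zeta|^2=2\operatorname{Re}(1-\zeta)+|\zeta|^2-1\le2\operatorname{Re}(1-\zeta)+2/n$. By (3.4), if $C_1$ is large enough,
$$\operatorname{Re}\langle M(\zeta)u,u\rangle\ge\big(t-C\kappa^{2/3}-2\Lambda/n\big)\|u\|^2\ge\tfrac t2\|u\|^2 .$$
Thus $M(\zeta)^{-1}=\sum_{i\ge0}R_i\zeta^i$ is holomorphic on the disc, with norm at most $2/t$. By (3.4) again, $\|M(1)-M(\zeta)\|\le C\kappa$, whence $\|M(1)M(\zeta)^{-1}\|\le C\kappa$. Cauchy's inequalities give
$$\|M(1)R_i\|\le C\kappa\Big(1+\frac1{2n}\Big)^{-i}.\tag{3.6}$$
Since $\sum_iM(1)R_i=\mathrm{Id}$, the vector $v=\sum_{i<T}R_ib$ has residual at most $\|b\|/8$ for some $T=O(n\log\kappa)$.

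**The recursion.** Write $M(\zeta)=\sum_jM_j\zeta^j$. The vectors $v_i=R_ib$ satisfy
$$M(0)v_0=b,\qquad M(0)v_i=-\sum_{j=1}^iM_jv_{i-j}\quad(i\ge1).\tag{3.7}$$
Each $M_j$ is a combination of $\mathrm{Id}$, $F'(0)$ and the $D_k$ with $|k|\le k_*$. The coefficients are real and do not depend on $F$. After grouping terms, one step of (3.7) needs only one product with each $D_k$.

**Errors, perturbations.** We replace each product $D_ku$ by the difference quotient $(F(y_kx+\tau u)-F(y_kx))/\tau$. Its error is at most $\kappa\tau\|u\|^2/2$, so any prescribed accuracy is obtained by choosing $\tau$.

If step $i$ of (3.7) has an error $\eta_i$, then $v_i$ changes by $\sum_{j\le i}R_{i-j}\eta_j$. By (3.6), the final residual changes by at most $C\kappa n\sum_j\|\eta_j\|$, which we keep below $\|b\|/8$. The number of values is $O(Tk_*)$. ∎

### 3.3 Proof of Theorem 3.1

For $\nu\in\{\lambda,\lambda/2,\dots,1\}$, let $G_\nu=\bar F+(\nu-1)\mathrm{Id}$. This operator is $\nu$-strongly monotone. By Lemma 3.2(i), $\langle G_\nu(x),x\rangle\ge\frac\nu2\|x\|^2-3$. Consequently,
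$$\|G_\nu(x)\|\le4\sqrt\nu\ \Longrightarrow\ \|x\|\le9/\sqrt\nu\ \text{ and $x$ is admissible},\tag{3.8}$$
$$\|G_\nu(x)\|\le\sqrt\nu/16\ \Longrightarrow\ \|x\|\le3/\sqrt\nu.\tag{3.9}$$

> **(HALF)**
>
> Initialize: $x=-G_\lambda'(0)^{-1}G_\lambda(0)$.
>
> For $\nu=\lambda,\lambda/2,\dots,1$, and as long as $\|G_\nu(x)\|>\sqrt\nu/16$: find $d$ with $\|G_\nu(x+d)+\lambda d\|\le\|G_\nu(x)\|/(8\lambda)$, and replace $x$ by $x+d$.
>
> Return $x/\Omega$.

We show that $\|G_\nu(x)\|\le4\sqrt\nu$ throughout.

**Initialization.** By (3.9), the zero of $G_\lambda$ has norm at most $3/\sqrt\lambda\le\lambda/(2\kappa)$. Lemma 1.1(ii) gives $\|G_\lambda(x)\|\le3\sqrt\lambda$.

**Computing $d$.** Let $g=G_\nu(x)$ satisfy $\|g\|\le4\sqrt\nu$, and set $\Phi(d)=G_\nu(x+d)+\lambda d$. Start from $d_0=0$. By (3.8), Lemma 3.4 applies with $t=\lambda+\nu-1$, and provides $u_i$ such that
$$\|\Phi'(0)u_i+\Phi(d_i)\|\le\|\Phi(d_i)\|/4 .$$
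Set $d_{i+1}=d_i+u_i$. We have $\|u_i\|\le5\|\Phi(d_i)\|/(4\lambda)$. Suppose that $\|\Phi(d_j)\|\le2^{-j}\|g\|$ for $j\le i$. Then $d_i$ and $d_{i+1}$ have norm at most $10/\sqrt\lambda$. Since $\lambda^{3/2}\ge50\kappa$,
$$\|\Phi(d_{i+1})\|\le\Big(\frac14+\kappa\cdot\frac{10}{\sqrt\lambda}\cdot\frac5{4\lambda}\Big)\|\Phi(d_i)\|\le\frac12\|\Phi(d_i)\| .$$
So $d$ is found after $O(\log\kappa)$ applications of Lemma 3.4.

**Decrease of the residual.** Strong monotonicity gives $(\lambda+\nu)\|d\|\le\|g\|+\|\Phi(d)\|$. Hence
$$\|G_\nu(x+d)\|\le\frac\lambda{\lambda+\nu}\|g\|+2\|\Phi(d)\|\le\Big(1-\frac\nu{4\lambda}\Big)\|g\| .$$
The stage $\nu$ therefore ends after $O(\lambda/\nu)$ steps. At that point, (3.9) gives $\|G_{\nu/2}(x)\|\le(\frac1{16}+\frac32)\sqrt\nu\le4\sqrt{\nu/2}$, as required for the next stage.

**Conclusion.** At the end, $\|\bar F(x)\|\le1/16$ and $\|x\|\le3$. Lemma 3.2(ii) gives $\Gamma_F(x/\Omega)\le1/2$. The total number of values is $O(\lambda n\log^3\kappa)$, which is $O(\kappa^\alpha)$ by (3.1). ∎

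## 4. An inertial algorithm with few Jacobians

Fix an integer $K\ge1$, and set
$$b=\frac{6R}{\varepsilon K^2},\qquad\beta_k=b(k+1),\qquad S_k=\frac{bk(k+1)}2,\qquad\tau_k=\frac{\beta_k}{S_{k+1}}=\frac2{k+2},\qquad\delta_k=\frac{\tau_kR}{\sqrt K}.$$

> **(FEW-J)**
>
> For $k=0,\dots,K-1$, set
>
> $c_k=(1-\tau_k)x_k+\tau_kx_0,\qquad q_k=c_k-\tau_kS_kA(x_k),\qquad F_k=A+(\mathrm{Id}-c_k)/\beta_k.$
>
> Starting from $q_k$, compute by Lemma 4.2 a point $x_{k+1}$ with $\|F_k(x_{k+1})\|\le\delta_k/\beta_k$.

**Theorem 4.1.** *Assume (A1)–(A3). Let $\alpha\in(\alpha_0,1)$, $\varepsilon>0$ and $1\le K\le\Theta^{2/5}$. In exact arithmetic, (FEW-J) has the following properties, where $C$ depends only on $\alpha$:*

*(i) $\|A(x_K)\|\le\varepsilon$;*

*(ii) it evaluates at most $CK\log^2\Theta$ Jacobians;*

*(iii) it evaluates at most $CK(\Theta K^{-5/2})^\alpha\log^2\Theta$ values of $A$.*

### 4.1 Computing a resolvent

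**Lemma 4.2.** *Let $F$ be $\mu$-strongly monotone, with $L$-Lipschitz Jacobian and zero $x^*$. Let $q\in\mathcal H$ and $0<\delta\le D$ be given, with $d:=\|q-x^*\|\le D$. Set $\mathcal L=\log(2+LD/\mu+D/\delta)$. Without knowing $d$, one can find $x$ with $\|F(x)\|\le\mu\delta$ from $C\mathcal L^2$ Jacobians and*
$$C\mathcal L^2\big(1+(L(d+\delta)/\mu)^\alpha\big)$$
*values of $F$.*

*Proof.* For $\nu\in\{\mu,2\mu,4\mu,\dots\}$, set $F^\nu=F+(\nu-\mu)(\mathrm{Id}-q)$. By monotonicity of $F$, the zero of $F^\nu$ is within distance $d$ of $q$. Start with the least such $\nu$ satisfying $\nu\ge2LD$. By Lemma 1.1(ii), a Newton step from $q$ gives a point $x$ with
$$\|F^\nu(x)\|\le3\nu(d+\delta).\tag{4.1}$$

Given (4.1), set $\Gamma=\|F^\nu(x)\|^2/(4\nu)$ and $\eta=\min\{\delta,\nu/(2L)\}$. Apply Theorem 3.1 repeatedly, halving $\Gamma$ each time, until $\Gamma\le\nu\eta^2/4$. This takes $O(\mathcal L)$ applications, each with $\kappa\le2+2L(d+\delta)/\mu$.

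By Lemma 1.1, one more Newton step gives $\|F^\nu(x)\|\le\nu\delta$. If $\nu=\mu$, we stop. Otherwise $\|x-q\|\le d+\delta$, so (4.1) holds for $\nu/2$, and we continue with this value. There are $O(\mathcal L)$ values of $\nu$. ∎

### 4.2 Lyapunov analysis

*Proof of Theorem 4.1.* **The discrete energy.** Set $z_k=x_0-S_kA(x_k)$ and $\tilde z_k=x_k+(x_{k+1}-x_k)/\tau_k$. Define
$$V_k=S_k\langle A(x_k),x_k-p\rangle+\tfrac12\|z_k-p\|^2 .$$
Both terms are nonnegative. By the definition of the algorithm,
$$\tilde z_k-z_k=\frac{x_{k+1}-q_k}{\tau_k},\qquad\|\tilde z_k-z_{k+1}\|=\frac{\beta_k}{\tau_k}\|F_k(x_{k+1})\|\le\frac R{\sqrt K}.$$
We compute $\langle z_k-z_{k+1},\tilde z_k-p\rangle$ in two ways. On the one hand, it equals
$$S_{k+1}\langle A(x_{k+1}),x_{k+1}-p\rangle-S_k\langle A(x_k),x_k-p\rangle+\frac{S_kS_{k+1}}{\beta_k}\langle A(x_{k+1})-A(x_k),x_{k+1}-x_k\rangle .$$
On the other hand, it equals
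$$\tfrac12\big(\|z_k-p\|^2-\|z_{k+1}-p\|^2+\|\tilde z_k-z_{k+1}\|^2-\|\tilde z_k-z_k\|^2\big).$$
By monotonicity,
$$V_{k+1}+\frac{\|x_{k+1}-q_k\|^2}{2\tau_k^2}\le V_k+\frac{R^2}{2K}.\tag{4.2}$$

**Estimates.** Since $V_0\le R^2/2$, we obtain
$$V_k\le R^2\quad(k\le K),\qquad\sum_{k<K}\frac{\|x_{k+1}-q_k\|^2}{\tau_k^2}\le2R^2 .$$
Thus $S_K\|A(x_K)\|=\|x_0-z_K\|\le3R$. As $S_K\ge3R/\varepsilon$, this proves (i).

**Counting the evaluations.** Let $d_k$ be the distance from $q_k$ to the zero of $F_k$. Inequality (4.2) also holds, without its last term, with this zero in place of $x_{k+1}$. So $d_k\le2\tau_kR$ is known before step $k$ is performed.

Lemma 4.2 therefore applies with $\mu=1/\beta_k$, $D=2\tau_kR$ and $\delta=\delta_k$. Since $\beta_k\tau_k\le2b$, we have $\mathcal L=O(\log\Theta)$. This proves (ii).

Set $\kappa_k=L\beta_k(d_k+\delta_k)$. From $d_k\le\|x_{k+1}-q_k\|+\delta_k$ we get $\sum_k\kappa_k^2\le C(bLR)^2$. By Hölder's inequality,
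$$\sum_{k<K}\kappa_k^\alpha\le CK\big(bLR/\sqrt K\big)^\alpha\le CK(\Theta K^{-5/2})^\alpha .$$
As $\Theta K^{-5/2}\ge1$, this proves (iii). ∎

**Corollary 4.3.** *Under (A1)–(A3), a point with $\|A(x)\|\le\varepsilon$ can be computed:*

*(i) from $O(\log^2\Theta)$ Jacobians and $O(\Theta^{7/8})$ values;*

*(ii) for any $m\ge1$, at a cost $N+mJ=O\big((m+m^{19/35}\Theta^{2/5})\log^2\Theta\big)$.*

*Proof.* For (i), take $K=1$ and $\alpha\in(\alpha_0,7/8)$. For (ii), take $\alpha=7/8$ and $K=\max\{1,\lfloor(\Theta m^{-8/7})^{2/5}\rfloor\}$. ∎

## 5. Lower bounds: the price of the nonpotential term

A deterministic algorithm chooses each query, and its output, as an arbitrary function of the previous answers.

**Theorem 5.1.** *Let $\gamma\in[0,1)$ and $a=\cos(\pi\gamma/2)$. There is $c>0$, depending only on $\gamma$, with the following property. Let $1\le J\le N$ and $\dim\mathcal H\ge10N$. For every deterministic algorithm using at most $N$ values and $J$ Jacobians, there is an operator satisfying (A1)–(A3) for which the output $x$ satisfies*
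$$\|A(x)\|\ge c\,LR^2\,N^{-\frac{4-2\gamma}{1+a}}\,J^{-\frac12-\frac{2\gamma}{1+a}} .$$

The operator is a chain of links. Each link is a fractional convection–diffusion operator, switched on by its first coordinate. We index coordinates from $0$, write $\mathbf e_i$ for the basis vectors, and set $\theta=\pi\gamma/2$. Constants depend only on $\gamma$.

### 5.1 A fractional convection–diffusion matrix

Let $n\ge1$. To $\xi\in\mathbb R^{n+2}$ we associate
$$u=(\xi_0/\sqrt n,\ \xi_1,\dots,\xi_n,\ \xi_{n+1}/\sqrt n).$$
For $\xi^*=(1,n^{-1/2},\dots,n^{-1/2},1)$, the vector $u$ is constant.

**Lemma 5.2.** *There is a real matrix $G$, with symmetric part $\Sigma$, skew part $S$ and form $q(\xi)=\langle G\xi,\xi\rangle\ge0$, such that:*

*(i) $\|G\|\le C$ and $|\langle S\xi,\zeta\rangle|\le\tan\theta\,\sqrt{q(\xi)q(\zeta)}$;*

*(ii) $G$ maps $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_j)$ into $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{j+1})$ for $j\le n$;*

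*(iii) $G\xi^*=G^{\top}\xi^*=0$, and $n|u_j-u_0|^2\le Cn^{2-\gamma}q(\xi)$ for all $j$.*

*Proof.* Let $T\xi=d$, where $d_j=u_j-u_{j+1}$ for $0\le j\le n$. Write $(1-z)^{-\gamma}=\sum_{k\ge0}c_kz^k$. Let $Z$ be upper triangular with $Z_{jl}=c_{l-j}$, and set $G=T^\top ZT$. Then (ii) and the first part of (iii) are immediate.

Set $\hat d(\varphi)=\sum_jd_je^{-ij\varphi}$. For complex $\xi$,
$$\langle G\xi,\xi\rangle=\frac1{2\pi}\int_{-\pi}^\pi(1-e^{i\varphi})^{-\gamma}\,|\hat d(\varphi)|^2\,d\varphi .$$
The symbol is integrable, and its argument lies in $[-\theta,\theta]$. Applied to $\xi+i\zeta$ with $\xi,\zeta$ real, this gives $2|\langle S\xi,\zeta\rangle|\le\tan\theta\,(q(\xi)+q(\zeta))$. The second bound in (i) follows by scaling. The first follows from
$$\hat d(\varphi)=u_0-u_{n+1}e^{-in\varphi}+(1-e^{i\varphi})\sum_{j=1}^nu_je^{-ij\varphi}.$$
Finally, $u_0-u_j=\sum_{l<j}d_l$. By Parseval's identity and the Cauchy–Schwarz inequality,
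$$|u_0-u_j|^2\le Cq(\xi)\int_0^\pi\min\{n,1/\varphi\}^2\,\varphi^\gamma\,d\varphi\le Cn^{1-\gamma}q(\xi).\qquad∎$$

### 5.2 A monotone link which vanishes near the origin

For $\xi_0>0$, set
$$\Psi_0(\xi)=\xi_0^a\,G\xi-\tfrac12\xi_0^{a-1}q(\xi)\,\mathbf e_0 .$$
For $\gamma=0$, this comes from the saddle function $(d,y)\mapsto y\|d\|^2/2$. As far as we know, saddle links of this kind were introduced in the constrained lower bound of Chen et al. discussed in [11].

**Lemma 5.3.** *Let $\varrho=\sqrt{1+\|\xi\|^2}$. There is a monotone map $\Psi:\mathbb R^{n+2}\to\mathbb R^{n+2}$, with $C$-Lipschitz Jacobian, such that:*

*(i) $\Psi=0$ on the unit ball;*

*(ii) $\Psi(\xi)\in\operatorname{span}(G\xi,\xi,\mathbf e_0)$ for all $\xi$;*

*(iii) $\|\Psi(\xi)-\Psi_0(\xi)\|\le C$ whenever $\|\xi\|\ge2$ and $\varrho\le3\xi_0$.*

*Proof.* **Monotonicity on the half-space.** For $\xi_0>0$,
$$\langle\Psi_0'(\xi)\zeta,\zeta\rangle=\tfrac{1-a}2\,\xi_0^{a-2}q(\xi)\zeta_0^2+\xi_0^{a-1}\zeta_0X+\xi_0^aq(\zeta),$$
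where $X=(a-1)\langle\Sigma\xi,\zeta\rangle+a\langle S\xi,\zeta\rangle$. Split $\zeta$ into a multiple of $\xi$ and a vector $\Sigma$-orthogonal to $\xi$. Since $\langle S\xi,\xi\rangle=0$, Lemma 5.2(i) and the Cauchy–Schwarz inequality give
$$X^2\le\big((1-a)^2+a^2\tan^2\theta\big)q(\xi)q(\zeta)=2(1-a)q(\xi)q(\zeta).$$
Here we used $a=\cos\theta$. Hence $\langle\Psi_0'(\xi)\zeta,\zeta\rangle\ge0$.

**Extension to the whole space.** Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\phi(\xi)=(\varrho-3\xi_0)_+^3+(\varrho-4\xi_0)_+^3,\qquad\Psi_1=\chi(10\xi_0/\varrho)\,\Psi_0+C_3\nabla\phi .$$
The function $\phi$ is convex. Since $\|\nabla^k\varrho\|\le C\varrho^{1-k}$ for $k\le3$, its Hessian is $C$-Lipschitz.

The first term of $\Psi_1$ is supported in $\{\xi_0\ge\varrho/10\}$. Its first derivative is therefore bounded by $C\varrho^a\le C\varrho$, and its second derivative by $C\varrho^{a-1}\le C$. It equals $\Psi_0$ where $\xi_0>\varrho/5$.

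Where $\xi_0\le\varrho/5$, set $r=\langle\xi,\zeta\rangle/\varrho$. Then
$$\langle\nabla^2\phi\,\zeta,\zeta\rangle\ge c\varrho\big((r-3\zeta_0)^2+(r-4\zeta_0)^2+\|\zeta\|^2-r^2\big)\ge c'\varrho\|\zeta\|^2 .$$
Thus $\Psi_1$ is monotone if $C_3$ is large.

**Cutting off near the origin.** Set
$$\Psi(\xi)=\chi(\|\xi\|)^2\big(\Psi_1(\xi)-\Psi_1(0)\big)+C_4\,\chi(\|\xi\|)\frac{\xi}{\|\xi\|}.$$
Let $\zeta_\parallel$ and $\zeta_\perp$ be the norms of the components of $\zeta$ parallel and orthogonal to $\xi$. The second term contributes $C_4(\chi'\zeta_\parallel^2+\chi\zeta_\perp^2/\|\xi\|)$ to $\langle\Psi'\zeta,\zeta\rangle$. The first contributes at least
$$-C\chi\chi'\zeta_\parallel(\zeta_\parallel+\zeta_\perp)\ge-C(\chi'\zeta_\parallel^2+\chi\chi'\zeta_\perp^2).$$
As $\chi'$ is bounded and supported in $[1,2]$, the map $\Psi$ is monotone for large $C_4$. Its Jacobian is $C$-Lipschitz.

Property (i) is clear. Property (ii) holds because $\Psi_1(0)$ is a multiple of $\mathbf e_0$. Property (iii) holds because $\Psi_1=\Psi_0$ where $\varrho\le3\xi_0$. ∎

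### 5.3 Proof of Theorem 5.1

We may assume $x_0=0$.

**The chain.** Take $n=\lceil N/J\rceil$, $K=2J$ and $I=K(n+1)$. For $z\in\mathbb R^{I+1}$ and $1\le j\le K$, let $P_jz$ consist of the coordinates with indices $(j-1)(n+1),\dots,j(n+1)$. Let $Y^{1+a}=C_5n^{2-\gamma}K^2$, where $C_5\ge9$ is a large constant. Define
$$\mathcal A(z)=Y^a(z_0-Y)\mathbf e_0+\sum_{j=1}^KP_j^\top\Psi(P_jz).$$
This operator is monotone. Each coordinate belongs to at most two blocks, so its Jacobian is $L_0$-Lipschitz for a constant $L_0$.

**Location of the approximate zeros.** Define $z^*$ by $P_jz^*=Y\xi^*$ for all $j$. For $w=z-z^*$, set
$$\mathcal E(w)=w_0^2+n^{2-\gamma}\sum_jq(P_jw).$$
Let $U_i=w_i$ if $n+1$ divides $i$, and $U_i=\sqrt n\,w_i$ otherwise. Lemma 5.2(iii) and the Cauchy–Schwarz inequality give $U_i^2\le C_6K\mathcal E(w)$. Consider the ellipsoid
$$\mathcal B=\{z:\ \mathcal E(z-z^*)\le Y^2/(100C_6K)\}.$$
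On $\mathcal B$ we have $|U_i|\le Y/10$ for all $i$, and hence $\|w\|\le\sqrt K\,Y$. Each block $\xi=P_jz$ satisfies $\xi_0\ge0.9Y$ and $\|\xi\|\le2Y$. Since $Y\ge3$, Lemma 5.3(iii) applies. Moreover,
$$\langle\Psi_0(\xi),\xi-Y\xi^*\rangle=\tfrac12\xi_0^{a-1}(\xi_0+Y)\,q(\xi)\ge\tfrac13Y^aq(P_jw).$$
So, on the boundary of $\mathcal B$, and for $C_5$ large,
$$\begin{aligned}\langle\mathcal A(z),w\rangle&\ge\tfrac13Y^an^{\gamma-2}\mathcal E(w)-C\sqrt K\|w\|\\&\ge\big(cY^{1+a}n^{\gamma-2}K^{-3/2}-C\sqrt K\big)\|w\|\ \ge\ \sqrt K\,\|w\| .\end{aligned}$$
By Brouwer's theorem, $\mathcal A$ has a zero in $\mathcal B$. Its norm is at most $R_0:=3\sqrt K\,Y$. By monotonicity along the rays starting from $z^*$, we have $\|\mathcal A(z)\|\ge\sqrt K$ outside $\mathcal B$. In particular,
$$z_I=0\ \Longrightarrow\ \|\mathcal A(z)\|\ge\sqrt K.\tag{5.1}$$

**The resisting oracle.** For a linear isometry $V:\mathbb R^{I+1}\to\mathcal H$, the operator
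$$A(x)=\frac{LR^2}{L_0R_0^2}\,V\mathcal A\Big(\frac{R_0}RV^\top x\Big)$$
satisfies (A1)–(A3).

Suppose that $z$ is supported in $\{0,\dots,i\}$. By Lemma 5.2(ii) and Lemma 5.3(i)–(ii), $\mathcal A(z)$ is supported in $\{0,\dots,i+1\}$. By Lemma 5.3(i), the rows and columns of $\mathcal A'(z)$ with index greater than $i+n+1$ vanish.

We fix $V\mathbf e_0$, and choose the other columns of $V$ when they are first needed. Each new column is taken orthogonal to the previous columns and to all the queries made so far, including the current one. Thus a value needs one new column, and a Jacobian at most $n+1$.

Since $N+J(n+1)<I$, the last column is still free when the algorithm stops. We choose the remaining columns orthogonal to the output as well. All this is possible because $I+N+J+2\le10N$, and the final operator is consistent with all the answers.

By (5.1), the residual of the output is at least
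$$\frac{LR^2\sqrt K}{L_0R_0^2}\ge cLR^2K^{-1/2}\big(n^{2-\gamma}K^2\big)^{-2/(1+a)} .$$
We conclude with $K=2J$ and $n\le2N/J$. ∎

**Corollary 5.4.** *Consider a deterministic algorithm which guarantees $\|A(x)\|\le\varepsilon$ under (A1)–(A3), in every dimension.*

*(i) For $m\ge1$, its worst-case cost $N+mJ$ is at least $c\big(m+m^{1/5}(LR^2/\varepsilon)^{2/5}\big)$.*

*(ii) If it uses at most $N$ values and $J$ Jacobians, with $1\le J\le N$, then*
$$N^{6-3\sqrt2}\,J^{5/2-\sqrt2}\ge c\,LR^2/\varepsilon .$$
*In particular, if $J$ is polylogarithmic in $\Theta$, then $N=\Omega(\Theta^{0.569})$.*

*Proof.* (i) Let $T$ be the worst-case cost. The class contains affine operators of arbitrarily large norm. By the lower bound of [19] recalled in Section 1.3, an algorithm with finite $T$ must sometimes use a Jacobian, so $T\ge m$. Apply Theorem 5.1 with $\gamma=0$, $N=\lfloor T\rfloor$ and $J=\lfloor T/m\rfloor$.

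(ii) Take $\gamma=1/2$, and note that $1/(6-3\sqrt2)>0.569$. ∎

**Remark 5.5.** The bound (i) is the natural analogue of the optimal cost in the potential case [21], but it cannot be attained for all $m$. For $m=\Theta^{1/2}$ it is of order $\Theta^{1/2}$, whereas (ii) forces a cost $\Omega(\Theta^{0.54})$.

**Remark 5.6.** The best exponent of $N$ in Theorem 5.1 is
$$\min_{\pi/2<\varphi\le\pi}\ \frac4\pi\,\frac{\varphi}{1-\cos\varphi}=1.7571\ldots$$
This is twice the constant of Goemans and Williamson [9].

## 6. Conclusion, perspectives

Under (A1)–(A3), with polylogarithmically many Jacobians, the best dimension-free deterministic rate $N^{-r}$ has an exponent satisfying
$$1.148<\frac{3\pi+6}{3\pi+4}\le r<1.758 .$$
Thus, supported by a few true Jacobians, differences of operator values accelerate the solution of every smooth monotone equation beyond $1/N$. The asymmetry between potential and nonpotential terms observed in [1] also persists at the level of complexity: for general monotone operators, Nesterov's exponent $2$ is out of reach in this regime.

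We have not determined $r$, nor the optimal dependence of the cost on $m$. Our constants are large, and the algorithm uses small finite differences. We make no claim about its behavior in floating-point arithmetic. Constraints, randomized algorithms, and the special case of convex–concave saddle problems are further open directions.

## References

1. S. Adly, H. Attouch, V. N. Vo, *Newton-type inertial algorithms for solving monotone equations governed by sums of potential and nonpotential operators*, Appl. Math. Optim. 85 (2022).
2. K. Antonakopoulos, S. J. Wright, *Accelerated second-order methods for monotone equations under higher-order smoothness*, arXiv:2612.10213.
3. A. Auslender, *Optimisation: méthodes numériques*, Masson, 1976.
4. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS 2020.
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020).
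6. L. Chen, C. Liu, L. Luo, J. Zhang, *Solving convex-concave problems with Õ(ε^{-4/7}) second-order oracle complexity*, COLT 2025.
7. L. Chen, C. Liu, J. Zhang, *Second-order min-max optimization with lazy Hessians*, ICLR 2025.
8. N. Doikov, E. M. Chayti, M. Jaggi, *Second-order optimization with lazy Hessians*, ICML 2023.
9. M. X. Goemans, D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM 42 (1995).
10. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967).
11. R. Jiang, T. Yoon, *Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212.
12. D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. 190 (2021).
13. C. Lubich, *Convolution quadrature and discretized operational calculus I*, Numer. Math. 52 (1988).
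14. Y. Malitsky, M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. 30 (2020).
15. R. D. C. Monteiro, B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. 22 (2012).
16. A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. O. Nevanlinna, F. Odeh, *Multiplier techniques for linear multistep methods*, Numer. Funct. Anal. Optim. 3 (1981).
18. V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J. 19 (1967).
19. T. Yoon, E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm*, ICML 2021.
20. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462.
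21. X. Zhang, L. Chen, C. Liu, J. Zhang, *Near-optimal convex optimization with lazy second-order oracles*, arXiv:2610.03222.
22. X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557.
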